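\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\wick}[1]{{:}#1{:}}
\begin{document}

\title[The discretisation error of weighted functionals]{Rates and limit distributions for the discretisation error of weighted functionals of long-range dependent fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the difference between weighted additive and integral functionals, of Hermite rank $m$, of an isotropic Gaussian field on $\R^n$ whose covariance is regularly varying with index $-\alpha$, $0<\alpha<n/m$. The weights are bounded and have oscillation of surface order. For $n\ge2$ we show that the difference is smaller than the functionals by a power of the window size. The exponent is optimal if $\alpha\le(n-1)/2$, and also if $m\geq2$ and $(n,m)\ne(2,2)$. For convergent weights, when $(m-1)\alpha>1$ or the spectral density is regular away from the origin, we find the asymptotic variance and the limit distribution of the difference. The limit is Gaussian for $m\alpha>n-2$ and of Hermite type for $m\alpha<n-2$.
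\end{abstract}
\maketitle

\section{Introduction}
Sample moments, excursion volumes and regression statistics of a random field are weighted integrals of a function of the field. In practice they are computed as sums over a grid, and one needs to know how large the resulting error is and how it is distributed.

Under long-range dependence the functionals themselves are well understood. Taqqu~\cite{T} and Dobrushin and Major~\cite{DM} showed that they have Hermite-type limits. Leonenko and Taufer~\cite{LT} compared sums with integrals for processes with covariance $(1+t^2)^{-\alpha/2}$. Alodat and Olenko~\cite{AO1} treated weighted functionals of a Hermite polynomial $H_m$ over rectangles in $\R^n$, for covariances $r^{-\alpha}L(r)$ with $L$ slowly varying. Their main theorem says that
\begin{equation}\label{old}
\E D_T^2/d_T^2\to0,\qquad T\to\infty,
\end{equation}
where $T$ is the size of the window, $D_T$ is the difference between the sum and the integral, and $d_T$ is the normalisation of either of them. In~\cite{AO2} they extended \eqref{old} to a class of non-rectangular windows. These theorems give no rate in \eqref{old}. Finding one is posed as a problem in~\cite{AO1}, together with the treatment of weights that depend on the window.

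Related errors have been studied in other settings. The variance of systematic sampling is a classical subject, see Mat\'ern~\cite{Mat}, and so is its expression through the spectral density at the non-zero points of the dual lattice. Stein~\cite{S} showed, for increasingly dense samples from a fixed cube, that an edge effect can dominate the error. Altmeyer~\cite{Alt} proved central limit theorems for high-frequency approximations of occupation times of semimartingales. Gaussian limits for long-memory functionals with oscillating weights were obtained by Rosenblatt~\cite{R} and by Ivanov, Leonenko, Ruiz-Medina and Savich~\cite{ILRS}. Maini and Nourdin~\cite{MN} combined Fourier analysis with the fourth moment theorem to prove central limit theorems for isotropic fields with non-integrable covariance. Our proof of asymptotic normality follows this general approach, with the truncation of the Hermite series used by Breuer and Major~\cite{BM}.

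In this paper the function of the field is any centred square-integrable function of Hermite rank $m$. The weights may depend on $T$ and need only be bounded and satisfy an oscillation bound, which admits all convex windows. We obtain three improvements of \eqref{old}.

First, for $n\ge2$, with no condition on the field beyond that of~\cite{AO1}, the ratio in \eqref{old} is $O(T^{-\kappa+\eps})$ for an explicit $\kappa>0$ (Theorem~\ref{rate}). No second-order condition on $L$ is needed, because isotropy limits the spectral mass near the dual lattice.

Second, for convergent weights, if $(m-1)\alpha>1$ or the spectral density is regular away from the origin, we find the asymptotic variance of $D_T$ and its limit distribution jointly with the integral (Theorem~\ref{limit}). There is a transition at $m\alpha=n-2$. Above it, and hence always on the plane, $T^{-n/2}D_T$ is asymptotically Gaussian and independent of the integral. Below it, $TD_T/d_T$ has a Hermite-type limit. For rectangles and smooth weights this limit is generated by the faces (Theorem~\ref{rect}).

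Third, $\kappa$ cannot be increased if $\alpha\le(n-1)/2$, or if $m\ge2$ and $(n,m)\ne(2,2)$. For $n=1$ no power rate holds for all fields (Theorem~\ref{sharp}). We do not claim that $\kappa$ is optimal in the remaining cases.

Section~\ref{s2} collects definitions and tools. The rate is proved in Section~\ref{s3} and the limit theorem in Section~\ref{s4}. Section~\ref{s5} treats rectangles and optimality, and Section~\ref{s6} lists open problems.

\section{Long-range dependent fields and Hermite-type limits}\label{s2}
We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms, $U(x,r)$ for the open ball, $|\Psi|$ for the variation of a signed measure, and $\widehat\Psi(\lambda)=\int e^{i\langle\lambda,x\rangle}\Psi(dx)$. Radial functions are identified with functions of the radius. The parameter $T$ is large and may be restricted to a sequence. The symbol $\eps$ stands for an arbitrarily small positive number and $N$ for an arbitrarily large one; both may change from line to line. Constants implied by $\lesssim$ may depend on $\eps$, $N$, the model and, unless stated otherwise, the order of a Hermite polynomial. Convergence in distribution is denoted by $\Rightarrow$.

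\begin{assumption}\label{a1}
The field $\xi(x)$, $x\in\R^n$, is measurable, mean-square continuous, homogeneous, isotropic and Gaussian, with mean $0$, variance $1$ and covariance $B(r)=r^{-\alpha}L(r)$, where $L>0$ is slowly varying at infinity. The Borel function $G$ has the Hermite expansion
\[
G=\sum_{q\ge m}\frac{C_q}{q!}H_q,\qquad \sum_{q\ge m}\frac{C_q^2}{q!}<\infty,\qquad m\ge1,\quad C_m\ne0,
\]
and $0<\alpha<n/m$.
\end{assumption}

This assumption is in force throughout. Let $\mu$ be the spectral measure of $\xi$, so that $B=\widehat\mu$. Different Hermite polynomials of the field are uncorrelated, and $H_q(\xi)$ has covariance $q!B^q$ and spectral measure $q!\mu^{*q}$. Hence the covariance of $G(\xi)$ is $O(B^m)$. Potter's bounds \cite[Theorem~1.5.6]{BGT} and $B\le1$ give
\begin{equation}\label{potter}
B(r)\lesssim(1+r)^{-\alpha+\eps},\qquad B(Tr)/B(T)\lesssim1+r^{-\alpha-\eps},\qquad r>0.
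\end{equation}

Put $\gamma=(n-1)/2$. Let $\omega_u$ be the uniform probability on the sphere of radius $u$. By isotropy $\mu=\int\omega_u\,\Phi(du)$ for a probability $\Phi$ on $[0,\infty)$. We have $\widehat\omega_u(x)=Y_n(u|x|)$, where $Y_n$ is a normalised Bessel function. Its standard asymptotics (see \cite[\S1.2]{So}) can be written as
\begin{equation}\label{bessel}
Y_n(t)=e^{it}y(t)+e^{-it}\overline{y(t)},\qquad |y^{(l)}(t)|\le c_l(1+t)^{-\gamma-l},\quad t\ge0,\ l\ge0.
\end{equation}

Fix a smooth radial function $0\le\chi\le1$ that equals $1$ on $\{|x|\le1\}$ and $0$ on $\{|x|\ge2\}$. Define the Schwartz function $\varphi$ by $\widehat\varphi=\chi$, and put $\varphi_\delta=\delta^{-n}\varphi(\cdot/\delta)$.

We use the following criterion of Nualart--Peccati and Peccati--Tudor.

\begin{theorem}[{\cite[Theorems 5.2.7 and 6.2.3]{NP}}]\label{fourth}
Consider a sequence of random vectors whose components are multiple Wiener--It\^o integrals of fixed orders with symmetric kernels, and whose covariance matrices converge to $\Sigma$. Suppose that, for each component of order $q\ge2$, the contractions of orders $1,\dots,q-1$ of its kernel with itself tend to zero in norm. Then the vectors converge in distribution to the centred Gaussian law with covariance $\Sigma$.
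\end{theorem}

Call a family of signed measures $\Psi_T$ \emph{admissible} if the measures $|\Psi_T|$ are tight, have bounded mass, and satisfy $|\Psi_T|(U(u,r))\lesssim r^d$ for all $u$ and $r>0$, with some $d\in(m\alpha,n]$. A weak limit $\Psi$ satisfies the same bound. For such $\Psi$ put
\[
Z(\Psi)=\frac{C_m}{m!}\,c_{n,\alpha}^{m/2}\int_{\R^{nm}}'\widehat\Psi(\lambda_1+\dots+\lambda_m)\prod_{i=1}^m\frac{W(d\lambda_i)}{|\lambda_i|^{(n-\alpha)/2}},
\qquad c_{n,\alpha}=\frac{\Gamma(\frac{n-\alpha}2)}{2^\alpha\pi^{n/2}\Gamma(\frac\alpha2)}.
\]
Here $W$ is complex Gaussian white noise and $\int'$ is the multiple Wiener--It\^o integral~\cite{Maj}. A non-zero $Z(\Psi)$ is non-Gaussian when $m\ge2$. We also need the Gaussian fields
\[
X_T^\delta(u)=\int\frac{\varphi_\delta(u-v)\xi(Tv)}{\sqrt{B(T)}}\,dv,\qquad
X^\delta(u)=c_{n,\alpha}^{1/2}\int\frac{e^{i\langle\lambda,u\rangle}\chi(\delta\lambda)}{|\lambda|^{(n-\alpha)/2}}W(d\lambda).
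\]
The next lemma is a version of the theorem of Dobrushin, Major and Taqqu. We prove it because we need singular limit measures and joint convergence.

\begin{lemma}\label{herm}
Let $\Psi_T$ be admissible and $Z_T=B(T)^{-m/2}\int G(\xi(Tu))\Psi_T(du)$. Then $\E Z_T^2=O(1)$. If $\Psi_T\to\Psi$ weakly, then $Z(\Psi)$ is well defined, $Z_T\Rightarrow Z(\Psi)$, and
\begin{equation}\label{energy}
\E Z_T^2\to\E Z(\Psi)^2=\frac{C_m^2}{m!}\iint\frac{\Psi(du)\Psi(dv)}{|u-v|^{m\alpha}}.
\end{equation}
The convergence is joint for finitely many families. It is also joint with $\zeta_T\Rightarrow\zeta$ whenever, for every $\delta>0$, the finite-dimensional distributions of $(\zeta_T,X_T^\delta)$ converge to those of $(\zeta,X^\delta)$.
\end{lemma}

\begin{proof}
Put $c_T(u)=B(T|u|)/B(T)$ and $c(u)=|u|^{-\alpha}$, and fix $\alpha<\alpha'<d/m$. Then $c_T\to c$ locally uniformly off the origin. The functions $c_T$, $c$ and their convolutions with $\varphi_\delta$ and $\varphi_\delta*\varphi_\delta$ are $O(1+|u|^{-\alpha'})$, uniformly in $T$ and $\delta$. This follows from \eqref{potter} and the scale-invariant inequality $|\varphi_\delta|*|\cdot|^{-\alpha'}\lesssim|\cdot|^{-\alpha'}$. For fixed $\delta$ the convolutions of $c_T$ converge locally uniformly to those of $c$. As $\delta\to0$, the latter converge to $c$ off the origin.

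Suppose that kernels $K_T(u)=O(1+|u|^{-m\alpha'})$ converge, locally uniformly off the origin, to a kernel $K$ that is continuous there. The set $\{|u-v|\le r\}$, $r\le1$, contributes $O(r^{d-m\alpha'})$ to $\iint K_T(u-v)\Psi_T(du)\Psi_T(dv)$. So these integrals are bounded. If $\Psi_T\to\Psi$, tightness gives
\begin{equation}\label{kern}
\iint K_T(u-v)\Psi_T(du)\Psi_T(dv)\to\iint K(u-v)\Psi(du)\Psi(dv).
\end{equation}
The terms of $G$ of order greater than $m$ give a kernel $O(c_T^m(u)B(T|u|))$, for which $K=0$. They are therefore negligible in $L^2$. Taking $K_T=c_T^m$ gives the bound and the limit of $\E Z_T^2$. From now on we may take $G=H_m$.

Let $\wick{X^m}$ be the Wick power of a centred Gaussian variable, so that $\E[\wick{X^m}\,\wick{Y^m}]=m!(\E XY)^m$. Put $Z_T^\delta=\int\wick{(X_T^\delta)^m}\,d\Psi_T$ and $Z^\delta=\int\wick{(X^\delta)^m}\,d\Psi$. Then $\E(Z_T-Z_T^\delta)^2$ is the left side of \eqref{kern} with
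\[
K_T=m!\left[c_T^m-2(c_T*\varphi_\delta)^m+(c_T*\varphi_\delta*\varphi_\delta)^m\right].
\]
It tends to zero as $T\to\infty$ and then $\delta\to0$.

The field $X^\delta$ has covariance $c*\varphi_\delta*\varphi_\delta$, so $\E(Z^\delta)^2$ tends to the right side of \eqref{energy}. The kernel of $Z^\delta$ is that of $Z(\Psi)$ multiplied by $\prod_i\chi(\delta\lambda_i)$. Fatou's lemma shows that $Z(\Psi)$ is well defined, and dominated convergence gives $Z^\delta\to Z(\Psi)$ in $L^2$.

Finally, fix $\delta$. Choose finitely many continuous $h_i\ge0$ with small supports, such that $\sum h_i\le1$ with equality on a large ball, and points $u_i\in\operatorname{supp}h_i$. The covariances of the homogeneous fields $X_T^\delta$ converge locally uniformly to the continuous covariance of $X^\delta$. Hence $\sum_i\wick{X_T^\delta(u_i)^m}\int h_i\,d\Psi_T$ approximates $Z_T^\delta$ in $L^2$ as closely as we wish for all large $T$, and likewise for $Z^\delta$. These finite sums converge in distribution, jointly for several families and jointly with $\zeta_T$. The assertions follow.
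\end{proof}

\section{Rate of convergence for weighted functionals}\label{s3}
We absorb the window and the normalised weight into one real Borel function $w_T$, defined at every point of $\R^n$. Put
\[
I_T=\int w_T(x)G(\xi(x))\,dx,\qquad D_T=\sum_{j\in\Z^n}w_T(j)G(\xi(j))-I_T,\qquad d_T=T^nB^{m/2}(T).
\]
Let $\osc_T(j)$ be the supremum minus the infimum of $w_T$ on $j+[-1,1]^n$.

\begin{assumption}\label{a2}
There is $A\ge1$ such that $|w_T|\le A$, $w_T(x)=0$ for $|x|>AT$, and
\[
\sum_{j\in\Z^n\cap U(x,r)}\osc_T(j)\le Ar^{n-1},\qquad x\in\R^n,\ r\ge1.
\]
\end{assumption}

\begin{remark}
The assumption holds for $w_T(x)=g_T(x/T)\mathbf 1_{\Delta_T}(x)$, where the $g_T$ are uniformly bounded and uniformly Lipschitz, and $\Delta_T\subset U(0,AT)$ is convex or is the $T$-fold dilate of a bounded Lipschitz domain. Indeed, $\partial\Delta_T$ meets $O(r^{n-1})$ unit cubes in a ball of radius $r$. Bounded changes of $w_T$ at lattice points within a fixed distance of $\partial\Delta_T$ are also allowed. This covers different conventions for the range of summation.
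\end{remark}

Define
\begin{equation}\label{expo}
\begin{gathered}
a=\min\{\alpha,\gamma\},\qquad
\vartheta=\min\Big\{\big(1-(m-1)a\big)_+,\ \frac{2(n-m\alpha)}{n+1}\Big\},\\
\kappa=\min\{2,\ n-m\alpha-\vartheta\}.
\end{gathered}
\end{equation}
Since $n-m\alpha-\vartheta\ge(n-m\alpha)\frac{n-1}{n+1}$, we have $\kappa>0$ for $n\ge2$.

\begin{theorem}\label{rate}
Let $n\ge2$ and let Assumptions~\ref{a1} and~\ref{a2} hold. Then, for every $\eps>0$,
\[
\E D_T^2\lesssim T^{-2}d_T^2+T^{n+\vartheta+\eps}.
\]
In particular, $\E D_T^2/d_T^2=O(T^{-\kappa+\eps})$.
\end{theorem}

\begin{remark}
Uniform convergence of the rescaled weights, which is the hypothesis in~\cite{AO1}, cannot give a power rate. On $[0,T)^n$ take the weight $1+1/\log(3+|x|)$ at lattice points and $1$ elsewhere. Compared with the constant weight, this adds to $D_T$ a term with variance at least a constant times $d_T^2/\log^2T$.
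\end{remark}

We separate the low and high frequencies of the error. Put
\[
\sigma_T=\sum_jw_T(j)\delta_j-w_T(x)\,dx,\qquad p_T=\sigma_T*\varphi,\qquad\tau_T=\sigma_T-p_T(x)\,dx,
\]
where $\delta_j$ is the unit mass at $j$. Then
\[
D_T=D_T^{(1)}+D_T^{(2)},\qquad D_T^{(1)}=\int G(\xi)\,p_T\,dx,\qquad D_T^{(2)}=\int G(\xi)\,d\tau_T.
\]
The function $\widehat\tau_T=(1-\chi)\widehat\sigma_T$ vanishes for $|\lambda|\le1$. With $\nu_T(du)=Tp_T(Tu)\,du$ and $V_T(F)=\int|\widehat\tau_T|^2dF$, we have
\begin{equation}\label{parts}
D_T^{(1)}=T^{n-1}\int G(\xi(Tu))\,\nu_T(du),\qquad
\E\big(D_T^{(2)}\big)^2=\sum_{q\ge m}\frac{C_q^2}{q!}V_T(\mu^{*q}).
\end{equation}
Let $Q_k=2\pi k+[-\pi,\pi]^n$ and $Q_k(t)=2\pi k+[-t,t]^n$ for $k\in\Z^n$.

\begin{lemma}\label{weights}
Let $n\ge1$ and let Assumption~\ref{a2} hold.
\begin{enumerate}
\item[(i)] $\int_{U(x,r)}|p_T|\lesssim r^{n-1}$ for all $x$ and $r>0$, and $\int_{|x|>2AT}|p_T|\lesssim T^{-N}$.
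\item[(ii)] Uniformly in $k\in\Z^n$ and $0<t\le\pi$,
\[
\int_{Q_k}|\widehat\sigma_T|^2\lesssim T^n,\qquad\int_{Q_k\setminus Q_k(t)}|\widehat\sigma_T|^2\lesssim T^{n-1}/t.
\]
\item[(iii)] If $m\alpha<n-1$, then $\nu_T$ is admissible and $\E(D_T^{(1)})^2\lesssim T^{-2}d_T^2$. If $m\alpha>n-2$, then $\E(D_T^{(1)})^2=o(T^n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Poisson's formula gives $\sum_j\varphi(x-j)=1=\int\varphi$. So in the definition of $p_T(x)$ we may replace $w_T(y)$ by $w_T(y)-w_T(x)$. Following the segment from $x$ to $y$, we bound this difference by the sum of $\osc_T(j)$ over $|j-x|\le|y-x|+\sqrt n$. Therefore
\[
|p_T(x)|\lesssim\sum_j\osc_T(j)(1+|x-j|)^{-N}.
\]
This gives the tail estimate and $|p_T|\lesssim1$, which settles $r\le1$. For $r\ge1$,
\[
\int_{U(x,r)}|p_T|\lesssim\int(1+|z|)^{-N}\sum_{j\in U(x-z,r)}\osc_T(j)\,dz\lesssim r^{n-1}.
\]

(ii) Parseval's identity for the sum and Plancherel's for the integral give
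\begin{equation}\label{pars}
\int_{Q_k}|\widehat\sigma_T|^2\le2(2\pi)^n\Big(\sum_jw_T(j)^2+\int w_T^2\Big),
\end{equation}
which is $O(T^n)$. Let $e_i$ be a coordinate vector and $l\ge1$ an integer. The bounded function $w_T(\cdot-le_i)-w_T$ has norm $O(lT^{n-1})$ in both $\ell^1(\Z^n)$ and $L^1(\R^n)$. Applying \eqref{pars} to it, we get
\[
\int_{Q_k}|e^{il\lambda_i}-1|^2|\widehat\sigma_T|^2\lesssim lT^{n-1}.
\]
Average over $1\le l\le J=\lceil2\pi/t\rceil$. If $t<|\lambda_i-2\pi k_i|\le\pi$, the average of $|e^{il\lambda_i}-1|^2$ is at least $2-2\pi/(Jt)\ge1$. Summing over the coordinates proves (ii).

(iii) By (i), $\nu_T$ is admissible with $d=n-1$ when $m\alpha<n-1$, and Lemma~\ref{herm} applies. Part (i) also gives $\int|p_T|\lesssim T^{n-1}$, which proves the second claim for $n=1$. For $n\ge2$ choose $n-2<\beta<\min\{m\alpha,n-1\}$. Summing over dyadic annuli up to radius $T$, and using the total mass beyond that radius, gives $\int|p_T(y)|(1+|x-y|)^{-\beta}dy\lesssim T^{n-1-\beta}$. Hence $\E(D_T^{(1)})^2\lesssim T^{2n-2-\beta}=o(T^n)$.
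\end{proof}

The measure $|\tau_T|$ has total mass $O(T^n)$ and mass $O(1)$ in every unit cube. Also $V_T(F)=\iint\widehat F(x-y)\tau_T(dx)\tau_T(dy)$. Fix an integer $q_0>(n+1)/\alpha$. Since $B^q\le B^{q_0}\lesssim(1+r)^{-n-1}$ for $q\geq q_0$,
\begin{equation}\label{tail}
\sup_{q\ge q_0}V_T(\mu^{*q})\lesssim T^n.
\end{equation}

For smaller $q$ we use a Littlewood--Paley decomposition. Given a finite isotropic measure $F$, put
\[
F_1=F*\varphi,\qquad F_\rho=F*(\varphi_{1/\rho}-\varphi_{2/\rho}),\quad\rho=2,4,8,\dots
\]
For $\rho\ge2$ we have $\widehat{F_\rho}=\widehat F\,\psi(\cdot/\rho)$, where $\psi=\chi-\chi(2\,\cdot)$ is supported in $\{1/2\le|x|\le2\}$. Moreover $\sum_{\rho\le P}F_\rho=F*\varphi_{1/P}$. Take a dyadic $P\in[4AT,8AT)$. Then $\chi((x-y)/P)=1$ for $|x|,|y|\le2AT$, so Lemma~\ref{weights}(i) gives
\begin{equation}\label{dyad}
V_T(F)=\sum_{\rho\le P}\int|\widehat\tau_T|^2F_\rho\,d\lambda+O(1).
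\end{equation}
Define $\|f\|_*=\sum_k\sup\{|f(\lambda)|:\lambda\in Q_k,\ |\lambda|>1\}$. By Lemma~\ref{weights}(ii),
\begin{equation}\label{amal}
\int|\widehat\tau_T|^2|f|\,d\lambda\lesssim T^n\|f\|_*.
\end{equation}

\begin{lemma}\label{spheres}
Let $n\ge2$. For every $q\ge1$,
\begin{equation}\label{sph}
\|(\mu^{*q})_\rho\|_*\lesssim\rho^{1-(q-1)a+\eps}.
\end{equation}
If $(m-1)\alpha>1$, then $\sum_\rho\|(\mu^{*q})_\rho\|_*<\infty$ for every $q\ge m$.
\end{lemma}

\begin{proof}
Clearly $\|F_1\|_*\lesssim F(\R^n)$, so let $\rho\ge2$. We have
\begin{equation}\label{hankel}
F_\rho(s)=\mathrm{const}\int_0^\infty\widehat F(r)Y_n(sr)\psi(r/\rho)r^{n-1}dr.
\end{equation}
For radial $f$, counting the cubes that meet a unit shell gives
\begin{equation}\label{shell}
\|f\|_*\lesssim\sum_{K=1}^\infty K^{n-1}\sup_{K\le s\le K+1}|f(s)|.
\end{equation}

\emph{Step 1: convolutions of spheres.} Let $F=\omega_{u_1}*\dots*\omega_{u_q}$ with $u_1\ge\dots\ge u_q\ge0$. We show that, uniformly in the radii,
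\begin{equation}\label{fixed}
\|F_\rho\|_*\lesssim\rho\prod_{i=2}^q(1+u_i\rho)^{-\gamma}.
\end{equation}
Insert \eqref{bessel} for all $q+1$ Bessel factors in \eqref{hankel}. Since $|\partial_r^ly(ur)|\lesssim r^{-l}(1+ur)^{-\gamma}$, repeated integration by parts gives
\[
|F_\rho(s)|\lesssim\rho^n(s\rho)^{-\gamma}\prod_{i=1}^q(1+u_i\rho)^{-\gamma}\sum_b(1+\rho|s-b|)^{-N},\qquad s\ge1,
\]
where $b$ runs over the sums $\pm u_1\pm\dots\pm u_q$.

If $u_1\le1/(2q)$, then $|s-b|\ge s/2$. So $\|F_\rho\|_*\lesssim\rho^{-N}$, which implies \eqref{fixed}. Otherwise use \eqref{shell} and
\[
\sum_KK^\gamma(1+|K-b|)^{-N}\lesssim(1+u_1)^\gamma\lesssim\rho^{-\gamma}(1+u_1\rho)^\gamma.
\]
As $n-2\gamma=1$, this again gives \eqref{fixed}.

\emph{Step 2: integration over the radii.} Fix a Schwartz function $\phi\ge0$ with $\phi\ge1$ on the unit ball and with $\widehat\phi$ supported in the unit ball. For $\delta\le1$ and any $z$,
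\begin{equation}\label{ball1}
\begin{aligned}
\mu^{*q}(U(z,\delta))&\le\int\phi\Big(\frac{\lambda-z}\delta\Big)\mu^{*q}(d\lambda)\\
&\lesssim\delta^n\int_{|x|\le1/\delta}B^q\,dx\lesssim\delta^{\min\{q\alpha,n\}-\eps}.
\end{aligned}
\end{equation}
This also holds for $n=1$. In particular $\Phi([0,\delta])\lesssim\delta^{\alpha-\eps}$, and summation over dyadic ranges of $u$ gives
\[
M(\rho):=\int(1+u\rho)^{-\gamma}\Phi(du)\lesssim\rho^{-a+\eps}.
\]
Integrating \eqref{fixed} over the radii, we get $\|(\mu^{*q})_\rho\|_*\lesssim\rho M(\rho)^{q-1}$. This proves \eqref{sph}.

\emph{Step 3: summability.} Let $(m-1)\alpha>1$ and $q\ge m$. If $(q-1)a>1$, then \eqref{sph} suffices. Otherwise $a=\gamma<\alpha$ and $(q-1)\gamma\le1$. The case $n=q=2$ is excluded by $m\alpha<n$, so $(q-1)\gamma=1$.

Let $\Lambda\ge1$, $\mu'=\chi(\cdot/\Lambda)\mu$ and $\mu''=\mu-\mu'$, and expand $(\mu'+\mu'')^{*q}$. In the terms with at least two factors $\mu''$, the second largest radius is at least $\Lambda$. By \eqref{fixed}, these terms contribute at most a constant times
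\[
\rho(\Lambda\rho)^{-\gamma}M(\rho)^{q-2}\lesssim\Lambda^{-\gamma}\rho^\eps.
\]

The other terms form a mixture of the measures $F=\omega_u*(\mu')^{*(q-1)}$, with mixing measure at most $q\Phi(du)$. Such an $F$ is supported in $\{||\lambda|-u|\le2q\Lambda\}$. At distance at least $1$ from this shell,
\[
|F_\rho(\lambda)|\lesssim\rho^{n-N}\int(1+|\lambda-z|)^{-N}F(dz),
\]
so these points contribute $O(\rho^{-1})$ to $\|F_\rho\|_*$. For the other points, note that $\widehat{\mu'}=B*\varphi_{1/\Lambda}$ is $O((1+r)^{-\alpha+\eps})$ uniformly in $\Lambda\ge1$. Taking absolute values in \eqref{hankel} and summing as in \eqref{shell} over $|K-u|\le2q\Lambda+2$, we obtain
\[
\|F_\rho\|_*\lesssim\rho^{-1}+\Lambda^{1+\gamma}\rho^{n-\gamma-(q-1)\alpha+\eps}\Big(\frac{1+u}{1+u\rho}\Big)^\gamma.
\]
The last factor has $\Phi$-integral $O(M(\rho)+\rho^{-\gamma})=O(\rho^{-\gamma+\eps})$. Altogether,
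\[
\|(\mu^{*q})_\rho\|_*\lesssim\Lambda^{-\gamma}\rho^\eps+\rho^{-1}+\Lambda^{1+\gamma}\rho^{1-(q-1)\alpha+\eps}.
\]
Take $\Lambda$ to be a small positive power of $\rho$, and then take $\eps$ small. All three terms are then negative powers of $\rho$.
\end{proof}

Estimate \eqref{sph} alone gives no saving when, for example, $m=1$ and $\alpha$ is close to $n$. The next lemma fills this gap by using the spacing of the radii $|k|$, in the manner of the large sieve.

\begin{lemma}\label{lattice}
Let $n\ge2$ and let Assumption~\ref{a2} hold. If $F$ is a finite isotropic measure with $|\widehat F(r)|\lesssim(1+r)^{-\beta}$, $0<\beta<n$, then
\[
V_T(F)\lesssim T^{n+2(n-\beta)/(n+1)+\eps}.
\]
\end{lemma}

\begin{proof}
For $s,\rho\ge1$ and $1/\rho\le h\lesssim1$,
\begin{equation}\label{count}
\#\{k\in\Z^n:|2\pi|k|-s|\le h\}\lesssim\rho^\eps s^{n-1}(s^{-1}+h).
\end{equation}
Indeed, $|k|^2$ takes $O(1+sh)$ values here. Each is taken $O(s^{n-2+\eps})$ times, by the divisor bound for sums of two squares. This proves \eqref{count} for $s\le\rho^3$. For $s>\rho^3$ use the classical estimate that the number of lattice points in $U(0,s)$ equals its volume up to $O(s^{n-2+2/(n+1)})$, see~\cite{H}. This error is $O(s^{n-1}s^{-1/3})=O(s^{n-1}/\rho)$.

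Write $f=F_\rho$. Then $\|f\|_1\lesssim1$, and $\|f\|_2\lesssim\rho^{n/2-\beta}$ by Plancherel's identity. Let $f^\sharp(\lambda)=\sup_{|z|\le1/\rho}|f(\lambda+z)|$. Since $f=f*\varphi_{1/(2\rho)}$, this radial function is bounded by a constant times $|f|*\rho^n(1+\rho|\cdot|)^{-n-1}$. Hence $\|f^\sharp\|_p\lesssim\|f\|_p$ for $p=1,2$.

For $0<t\le\pi$ let $b_k(t)$ be the maximum of $|f|$ on $Q_k(t)\cap\{|\lambda|\ge1\}$, or $0$ if this set is empty. If the maximum is attained at radius $s_k$, then $s_k\gtrsim1+|k|$, $|s_k-2\pi|k||\le\sqrt n\,t$, and
\[
b_k(t)^p\le\rho\int_{s_k}^{s_k+1/\rho}f^\sharp(s)^p\,ds.
\]
Sum over $k$ and apply \eqref{count} with $h=\sqrt n\,t+1/\rho$. For $K\ge1$ and $p=1,2$ this gives
\begin{equation}\label{sieve}
\sum_{1+|k|\ge K}b_k(t)^p\lesssim\rho^\eps(1+\rho t)(1+\rho/K)\|f\|_p^p.
\end{equation}

We claim that
\begin{equation}\label{bk}
\sum_kb_k(t)\lesssim(1+\rho t)\rho^{2(n-\beta)/(n+1)+\eps}.
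\end{equation}
If $\beta\le\gamma$, this follows from \eqref{sieve} with $p=K=1$. Otherwise put $\Lambda=\rho^{2(\beta-\gamma)/(n+1)}\in[1,\rho]$. For $1+|k|\ge\Lambda$ use \eqref{sieve} with $p=1$. On each dyadic block $K\le1+|k|<2K$ with $K<\Lambda$, use the Cauchy--Schwarz inequality and \eqref{sieve} with $p=2$. The total is at most a constant times
\[
\rho^\eps(1+\rho t)\big(\rho/\Lambda+\Lambda^\gamma\rho^{\gamma+1-\beta}\big).
\]
Both terms in the last bracket equal $\rho^{2(n-\beta)/(n+1)}$, which proves \eqref{bk}.

Split each $Q_k$ into $O(\log T)$ layers $Q_k(t)\setminus Q_k(t/2)$, $t=\pi2^{-i}$, and a central cube $Q_k(t)$ with $t$ of order $1/T$. By Lemma~\ref{weights}(ii), the integral of $|\widehat\tau_T|^2$ over each piece is $O(T^{n-1}/t)$. For $\rho\lesssim T$ we have $(1+\rho t)T^{n-1}/t\lesssim T^n$. So \eqref{bk} yields
\[
\int|\widehat\tau_T|^2|F_\rho|\,d\lambda\lesssim T^n\rho^{2(n-\beta)/(n+1)+\eps}\log T,
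\]
and the lemma follows from \eqref{dyad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
For $m\le q<q_0$, estimates \eqref{dyad}--\eqref{sph} give
\[
V_T(\mu^{*q})\lesssim T^{n+(1-(m-1)a)_++\eps}.
\]
By \eqref{parts} and \eqref{tail}, the same bound holds for $\E(D_T^{(2)})^2$. We can also apply Lemma~\ref{lattice} to the spectral measure of $G(\xi)$, with $\beta=m\alpha-\eps$. Thus
\begin{equation}\label{high}
\E\big(D_T^{(2)}\big)^2\lesssim T^{n+\vartheta+\eps}.
\end{equation}
Lemma~\ref{weights}(iii) bounds $D_T^{(1)}$ in all cases.
\end{proof}

\section{Asymptotic distribution of the discretisation error}\label{s4}
In this section $n\ge1$. We first require the weights to converge.

\begin{assumption}\label{a3}
The functions $w_T(T\,\cdot)$ converge in $L^2(\R^n)$ to a function $w$. If $m\alpha\le n-2$, there is also a finite signed measure $\nu$ such that
\begin{equation}\label{nu}
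T^{1-n}\int h(x/T)\,\sigma_T(dx)\to\int h\,d\nu,\qquad h\in C_c^\infty(\R^n).
\end{equation}
\end{assumption}

\begin{remark}\label{subseq}
By Fourier inversion, $h(\cdot/T)*\varphi-h(\cdot/T)$ is uniformly $O(T^{-N})$. So the left side of \eqref{nu} is $\int h\,d\nu_T+o(1)$. Under Assumption~\ref{a2} the measures $|\nu_T|$ are bounded and tight, and \eqref{nu} is equivalent to the weak convergence $\nu_T\to\nu$. Also, a translation by $z$ changes $w_T(T\,\cdot)$ by $O(|z|+1/T)$ in $L^1$. By compactness, every sequence $T\to\infty$ therefore has a subsequence along which Assumption~\ref{a3} holds.
\end{remark}

The following condition is not needed when $(m-1)\alpha>1$.

\begin{assumption}\label{a4}
On $\R^n\setminus\{0\}$ the measure $\mu$ has a continuous density $f$ with $\sum_{k\ne0}\sup_{Q_k}f<\infty$.
\end{assumption}

It holds if $f$ is continuous off the origin and non-increasing in $|\lambda|$. So it holds for all mixtures of the covariances $e^{-sr^2}$, $s>0$, including $(1+r^\theta)^{-\alpha/\theta}$ with $0<\theta\le2$. It does not restrict the singularity at the origin.

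Write $Z(w)$ for $Z(w(u)\,du)$. Let $\mathcal N$ be a standard normal variable independent of $W$.

\begin{theorem}\label{limit}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose that
\begin{equation}\label{cond}
(m-1)\alpha>1\quad\text{or}\quad\text{Assumption~\ref{a4} holds}.
\end{equation}
Then each $\mu^{*q}$, $q\ge m$, has a continuous density $f_q$ on $\{|\lambda|>1\}$, and
\[
v_G^2:=(2\pi)^n\sum_{q\ge m}\frac{C_q^2}{q!}\sum_{k\in\Z^n\setminus\{0\}}f_q(2\pi k)<\infty.
\]
\begin{enumerate}
\item[(a)] If $m\alpha>n-2$, then $T^{-n}\E D_T^2\to v_G^2\|w\|_2^2$ and
\[
\big(I_T/d_T,\ T^{-n/2}D_T\big)\Rightarrow\big(Z(w),\ v_G\|w\|_2\,\mathcal N\big).
\]
\item[(b)] If $m\alpha<n-2$, then $T^2d_T^{-2}\E D_T^2\to\E Z(\nu)^2$ and
\[
\big(I_T/d_T,\ TD_T/d_T\big)\Rightarrow\big(Z(w),\ Z(\nu)\big).
\]
\item[(c)] If $m\alpha=n-2$, then
\[
T^{-n}\E D_T^2=v_G^2\|w\|_2^2+o(1)+L^m(T)\big(\E Z(\nu)^2+o(1)\big).
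\]
If moreover $L(T)\to\ell\in[0,\infty)$, then
\[
\big(I_T/d_T,\ T^{-n/2}D_T\big)\Rightarrow\big(Z(w),\ v_G\|w\|_2\,\mathcal N+\ell^{m/2}Z(\nu)\big).
\]
If $L(T)\to\infty$, the conclusions of {\rm(b)} hold.
\end{enumerate}
Part {\rm(b)} is true without \eqref{cond} whenever $n-2-m\alpha>\vartheta$.
\end{theorem}

\begin{remark}
For $n\ge4$ and $m\ge2$, apart from the single case $(n,m,\alpha)=(4,2,1)$, the limit is thus identified with no condition on the field beyond Assumption~\ref{a1}. Indeed, if $(m-1)\alpha\le1$, then $a=\alpha\le1$ and $n-2-m\alpha-\vartheta\ge n-3-\alpha>0$.
\end{remark}

\begin{remark}\label{pos}
The variable $Z(\nu)$ is non-zero if $\nu\ne0$. The constant $v_G$ is positive if $\xi$ has a positive continuous spectral density off the origin. It is also positive whenever infinitely many $C_q$ are non-zero, as for centred indicators of half-lines. To see this, note that for $q\ge q_0$ Poisson's formula gives
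\[
(2\pi)^n\sum_{k\ne0}f_q(2\pi k)=\sum_{j\in\Z^n}B^q(|j|)-\int B^q(|x|)\,dx.
\]
Since $B$ vanishes at infinity, $B(r)<1$ for $r>0$. The right side therefore tends to $1$ as $q\to\infty$.
\end{remark}

\begin{lemma}\label{dens}
Assume \eqref{cond} and let $q\ge m$. Then $\mu^{*q}$ has a continuous density $f_q$ on $\{|\lambda|>1\}$ with $\|f_q\|_*<\infty$. If $q=q_1+q_2$ with $q_1,q_2\ge1$, then
\begin{equation}\label{prod}
\sup_{z_1\in\R^n,\ |z_2|\ge2}\mu^{*q_1}(U(z_1,\delta))\,\mu^{*q_2}(U(z_2,\delta))=o(\delta^n),\qquad\delta\to0.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that Assumption~\ref{a4} holds. For any $q\ge1$ put $\mu_0=\chi(2q\,\cdot)\mu$ and $\mu_1=\mu-\mu_0$. The measure $\mu_0^{*q}$ is supported in the closed unit ball, and $\mu^{*q}-\mu_0^{*q}$ is the convolution of $\mu_1$ with a finite measure. The density of $\mu_1$ is continuous and its suprema over the cubes $Q_k$ are summable. Convolution with a finite measure preserves both properties. This proves the first claim for all $q\ge1$. Hence the second factor in \eqref{prod} is $O(\delta^n)$, while the first tends to zero uniformly by \eqref{ball1}.

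Now let $(m-1)\alpha>1$, which forces $n\ge2$. The partial sums $\mu^{*q}*\varphi_{1/P}$ of $\sum_\rho(\mu^{*q})_\rho$ converge weakly to $\mu^{*q}$. By Lemma~\ref{spheres} they also converge in $\|\cdot\|_*$. This proves the first claim.

Take $\phi$ as in \eqref{ball1} and a dyadic $P\in[1/\delta,2/\delta)$. The function $\phi((\cdot-z_2)/\delta)$ is unchanged by convolution with $\varphi_{1/P}$, and it is $O(\delta^n)$ on the unit ball. Therefore
\[
\mu^{*q_2}(U(z_2,\delta))\lesssim\delta^n\Big(1+\sum_{\rho\le P}\|(\mu^{*q_2})_\rho\|_*\Big)\lesssim\delta^{n-(1-(q_2-1)a)_+-\eps}.
\]
In view of \eqref{ball1} and $n\ge2$, it remains to check that $q_1\alpha+(q_2-1)a>1$. If $a=\alpha$ or $q_2=1$, the left side equals $(q-1)\alpha>1$. Otherwise it exceeds $2\gamma\ge1$.
\end{proof}

\begin{lemma}\label{clt}
Under Assumptions~\ref{a1}--\ref{a3} and \eqref{cond}, we have $v_G<\infty$ and
\[
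T^{-n}\E\big(D_T^{(2)}\big)^2\to v_G^2\|w\|_2^2.
\]
For every $\delta>0$, the finite-dimensional distributions of $(T^{-n/2}D_T^{(2)},X_T^\delta)$ converge to those of $(v_G\|w\|_2\,\mathcal N,X^\delta)$.
\end{lemma}

\begin{proof}
Put $g_T=T^{-n/2}\widehat\tau_T$, so that $|g_T|\lesssim T^{n/2}$. Fix $q\ge m$.

\emph{Step 1: variance.} For $J\ge1$ let $E_{J,T}=\bigcup_{0<|k|\le J}Q_k(J/T)$. Since $g_T=0$ near the origin, Lemma~\ref{weights}(ii) gives
\begin{equation}\label{conc}
\limsup_{T\to\infty}\int_{\R^n\setminus E_{J,T}}|g_T|^2d\mu^{*q}\lesssim\frac{\|f_q\|_*}J+\sum_{|k|>J}\sup_{Q_k}f_q.
\end{equation}
The right side tends to zero as $J\to\infty$. For $k\ne0$ and bounded $z$, periodicity of the lattice sum gives, for large $T$,
\[
\widehat\tau_T(2\pi k+z/T)=\widehat p_T(z/T)+\widehat w_T(z/T)-\widehat w_T(2\pi k+z/T).
\]
Divide by $T^n$. The first term is $O(1/T)$ by Lemma~\ref{weights}(i). Since $w_T(T\,\cdot)\to w$ in $L^1$, the second tends to $\widehat w(z)$, and the third tends to zero by the Riemann--Lebesgue lemma. Thus
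\[
\int_{Q_k(J/T)}|g_T|^2d\mu^{*q}\to f_q(2\pi k)\int_{|z|_\infty\le J}|\widehat w(z)|^2dz.
\]
With \eqref{conc} and Plancherel's identity, this yields
\begin{equation}\label{varq}
T^{-n}V_T(\mu^{*q})\to(2\pi)^n\|w\|_2^2\sum_{k\ne0}f_q(2\pi k).
\end{equation}
Applied to the indicator of a cube, \eqref{varq} and \eqref{tail} show that $v_G<\infty$. The convergence of the variance follows from \eqref{parts} by dominated convergence.

\emph{Step 2: contractions.} Identify the Gaussian space of $\xi$ with the space of Hermitian functions in $L^2(\mu)$, by $\xi(x)\mapsto e^{i\langle\cdot,x\rangle}$. Then
\[
\zeta_{T,q}=T^{-n/2}\int H_q(\xi)\,d\tau_T
\]
is the multiple integral with kernel $g_T(\lambda_1+\dots+\lambda_q)$. Let $q=q_1+q_2$ with $q_1,q_2\ge1$. Let $\mathcal K_T:L^2(\mu^{*q_2})\to L^2(\mu^{*q_1})$ be the operator with kernel $g_T(z_1+z_2)$. The contraction of order $q_1$ has norm
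\[
\|\mathcal K_T^*\mathcal K_T\|_{\rm HS}\le\|\mathcal K_T\|_{\rm op}\|\mathcal K_T\|_{\rm HS}.
\]
The Hilbert--Schmidt norm is bounded by \eqref{varq}. It remains to show that $\|\mathcal K_T\|_{\rm op}\to0$.

By \eqref{conc}, replacing $g_T$ by $g_T\mathbf 1_{E_{J,T}}$ changes the operator by an amount whose Hilbert--Schmidt norm tends to zero as $T\to\infty$ and then $J\to\infty$. So it suffices to treat the truncated kernel for fixed $J$.

Partition $\R^n$ into cubes of side $1/T$. The block of the truncated operator corresponding to cubes $S_1,S_2$ vanishes unless $S_1+S_2$ meets $E_{J,T}$. Hence the number of non-zero blocks in each row and column is bounded in terms of $J$ and $n$. Each block has norm at most a constant times
\[
\big(T^n\mu^{*q_1}(S_1)\,\mu^{*q_2}(S_2)\big)^{1/2}.
\]
For a non-zero block and large $T$, the centre of $S_1$ or of $S_2$ has modulus at least $2$, because $|2\pi k|\ge2\pi$. By \eqref{prod}, with $q_1$ and $q_2$ interchanged if necessary, the block norms tend to zero uniformly. Schur's test gives the claim.

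\emph{Step 3: joint convergence.} For large $T$ the kernel of $X_T^\delta(u)$ is supported in $\{|\lambda|\le1\}$, where $g_T=0$. So $X_T^\delta(u)$ is uncorrelated with every $\zeta_{T,q}$, including $q=1$. Theorem~\ref{fourth} applies to any finite collection of the variables $\zeta_{T,q}$ and $X_T^\delta(u)$. Finally, by \eqref{tail} the series $T^{-n/2}D_T^{(2)}=\sum_q(C_q/q!)\zeta_{T,q}$ converges in $L^2$ uniformly in $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit}]
The measures $w_T(Tu)\,du$ are admissible with $d=n$ and converge to $w(u)\,du$. By Lemmas~\ref{herm} and~\ref{clt},
\[
\big(I_T/d_T,\ T^{-n/2}D_T^{(2)}\big)\Rightarrow\big(Z(w),\ v_G\|w\|_2\,\mathcal N\big).
\]
If $m\alpha>n-2$, then $\E(D_T^{(1)})^2=o(T^n)$, and (a) follows.

Let $m\alpha\le n-2$. Then $\nu_T$ is admissible and converges weakly to $\nu$, by Remark~\ref{subseq}. The same lemmas give $T^2d_T^{-2}\E(D_T^{(1)})^2\to\E Z(\nu)^2$ and
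\[
\big(I_T/d_T,\ TD_T^{(1)}/d_T,\ T^{-n/2}D_T^{(2)}\big)\Rightarrow\big(Z(w),\ Z(\nu),\ v_G\|w\|_2\,\mathcal N\big).
\]
The densities $f_q$ are bounded on $\{|\lambda|>1\}$ uniformly in $q$, since $f_q\le\int B^{q_0}dx$ for $q\ge q_0$. Lemma~\ref{weights}(ii) with $k=0$ therefore gives
\[
\E D_T^{(1)}D_T^{(2)}=\sum_{q\ge m}\frac{C_q^2}{q!}\int\chi(1-\chi)|\widehat\sigma_T|^2f_q\,d\lambda=O(T^{n-1}).
\]
As $T^{-2}d_T^2=T^{2n-2-m\alpha}L^m(T)$, parts (b) and (c) follow.

If $n-2-m\alpha>\vartheta$, then \eqref{high} shows that $TD_T^{(2)}/d_T\to0$ in $L^2$ without \eqref{cond}. In that case (b) follows from Lemma~\ref{herm} alone.
\end{proof}

\section{Rectangular windows and optimality of the rate}\label{s5}
We return to the setting of~\cite{AO1}. Let $T=\max_lT_l$, and suppose that $T_l/T\to a_l>0$ for $l=1,\dots,n$. Put $\Pi=\prod_l[0,a_l]$, $\mathbf 1=(1,\dots,1)$ and
\begin{equation}\label{box}
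D_T=\frac1{g(T\mathbf 1)}\bigg[\sum_{j_1=0}^{[T_1]-1}\!\cdots\!\sum_{j_n=0}^{[T_n]-1}g(j)G(\xi(j))-\int_{\prod_l[0,T_l]}g(x)G(\xi(x))\,dx\bigg].
\end{equation}
For $G=H_m$, the ratio $\E D_T^2/d_T^2$ is exactly the one in Theorems~3 and~4 of~\cite{AO1}.

\begin{assumption}\label{a5}
The functions $g^{(T)}(u)=g(Tu)/g(T\mathbf 1)$ are continuous on $[0,1]^n$ and converge uniformly to a function $g^*$. On $(0,1]^n$ they are continuously differentiable, their gradients converge locally uniformly, and $|\partial_lg^{(T)}(u)|\lesssim u_l^{\eta-1}$ for some $\eta\in(0,1]$ and all $l$.
\end{assumption}

This covers the examples in~\cite{AO1}: constants, $\prod_lx_l^{\beta_l}$ with $\beta_l\ge0$, and $\prod_lx_l\log(\beta_l+x_l)$ with $\beta_l>0$. Let $\mathcal S_l^0$ and $\mathcal S_l^1$ be the surface measures on the faces $\{u_l=0\}$ and $\{u_l=a_l\}$ of $\Pi$.

\begin{theorem}\label{rect}
Let Assumptions~\ref{a1} and~\ref{a5} hold. If $m\alpha\le n-2$, suppose also that $T_l-[T_l]\to\theta_l$ for each $l$. Then the weights in \eqref{box} satisfy Assumptions~\ref{a2} and~\ref{a3}, with $w=g^*\mathbf 1_\Pi$ and
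\[
\nu=g^*\sum_{l=1}^n\Big(\tfrac12\,\mathcal S_l^0-\big(\tfrac12+\theta_l\big)\mathcal S_l^1\Big).
\]
Consequently, if \eqref{cond} holds, Theorem~\ref{limit} applies and
\[
\frac{\E D_T^2}{d_T^2}=
\begin{cases}
\displaystyle\frac{1}{T^{n-m\alpha}L^m(T)}\Big(v_G^2\int_\Pi g^*(u)^2du+o(1)\Big),&m\alpha>n-2,\\[3mm]
\displaystyle\frac1{T^2}\Big(\frac{C_m^2}{m!}\iint\frac{\nu(du)\nu(dv)}{|u-v|^{m\alpha}}+o(1)\Big),&m\alpha<n-2.
\end{cases}
\]
\end{theorem}

\begin{proof}
Take $w_T(x)=g^{(T)}(x/T)$ on $\prod_l[0,T_l]$, except at the lattice points omitted from the sum. Put $w_T=0$ at all other points. On each cell $j+[0,1]^n$ in the rectangle, the oscillation of $g^{(T)}(\cdot/T)$ is at most a constant times
\begin{equation}\label{cell}
T^{-\eta}\sum_l(1+j_l)^{\eta-1}.
\end{equation}
The sum of \eqref{cell} over the cells of the rectangle in a ball of radius $r\geq 1$ is $O(r^{n-1})$. So is the number of cells in that ball within a fixed distance of the boundary. This proves Assumption~\ref{a2}. The convergence to $w$ is clear.

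It remains to compute $\nu$, which is the first Euler--Maclaurin correction. For $h\in C_c^\infty$ and $j$ in the range of summation, put
\[
\epsilon_j=(hg^{(T)})(j/T)-\int_{j+[0,1]^n}(hg^{(T)})(x/T)\,dx.
\]
This is also bounded by a constant times \eqref{cell}. So the cells with $\min_lj_l\le\delta T$ contribute $O(\delta^\eta T^{n-1})$ to $\sum_j\epsilon_j$. On the other cells, uniformly,
\[
\epsilon_j=-\frac1{2T}\sum_l\partial_l(hg^*)(j/T)+o(1/T).
\]
Letting $T\to\infty$ and then $\delta\to0$, we get
\[
T^{1-n}\sum_j\epsilon_j\to-\frac12\sum_l\int_\Pi\partial_l(hg^*)\,du=\frac12\sum_l\int hg^*\,d(\mathcal S_l^0-\mathcal S_l^1).
\]
The rest of the rectangle consists of the slabs $[T_l]\le x_l\le T_l$, whose overlaps have volume $O(T^{n-2})$. They contribute $-\sum_l\theta_l\int hg^*\,d\mathcal S_l^1$ to the limit in \eqref{nu}.
\end{proof}

Finally, we show that the exponent in Theorem~\ref{rate} is the best possible in the stated range.

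\begin{theorem}\label{sharp}
Fix $n$, $G$ and $\alpha$ as in Assumption~\ref{a1}. In \eqref{box} let $g\equiv1$ and $T_1=\dots=T_n=T\in\mathbb N$.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is a field satisfying Assumption~\ref{a1}, with $L$ tending to a positive constant, for which
\[
\E D_T^2\gtrsim T^{n+1-(m-1)\alpha-(\alpha-\gamma)_+-\eps}.
\]
For $n=1$ this means that $\E D_T^2/d_T^2\gtrsim T^{-\eps}$.
\item[(b)] Let $n\ge2$. Suppose that $\alpha\le(n-1)/2$, or that $m\ge2$ and $(n,m)\ne(2,2)$. Then for every $\eps>0$ there is a field satisfying Assumption~\ref{a1} for which $\E D_T^2/d_T^2\gtrsim T^{-\kappa-\eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $\beta>0$ let $\mu_\beta$ be the spectral measure of
\[
B_\beta(r)=(1+r^2)^{-\beta/2}=\frac1{\Gamma(\beta/2)}\int_0^\infty e^{-sr^2}s^{\beta/2-1}e^{-s}\,ds.
\]
Restricting this mixture to $s\le\delta^2$ shows that $\mu_\beta(U(0,\delta))\gtrsim\delta^\beta$ for $\delta\le1$. Put $\beta_0=(\alpha-\gamma)_++\eps$ and
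\[
B(r)=(1-c)B_\alpha(r)+c\,Y_n(2\pi r)B_{\beta_0}(r).
\]
This is an isotropic covariance for $0<c<1$. Since $\beta_0+\gamma>\alpha$, we have $r^\alpha B(r)\to1-c$, and $B>0$ if $c$ is small. So Assumption~\ref{a1} holds. Moreover,
\[
\mu^{*m}\ge c(1-c)^{m-1}\,\omega_{2\pi}*\mu_\beta,\qquad\beta=\beta_0+(m-1)\alpha.
\]
For a small fixed $\delta$, the ball $U(2\pi e_1,\delta/T)$ therefore has $\mu^{*m}$-measure at least a constant times $T^{1-n-\beta}$. On this ball the lattice sum in $\widehat\sigma_T$ has modulus at least $T^n/2$, while the integral is $O(T^{n-1})$. Hence
\[
\E D_T^2\ge\frac{C_m^2}{m!}\int|\widehat\sigma_T|^2d\mu^{*m}\gtrsim T^{n+1-\beta}.
\]

(b) For $B=B_\alpha$, Theorems~\ref{limit} and~\ref{rect} and Remark~\ref{pos} give
\[
\E D_T^2/d_T^2\gtrsim T^{-\min\{2,\,n-m\alpha\}}.
\]
This proves the claim if $\kappa=2$ or $\vartheta=0$. If $\alpha>\gamma$, the hypotheses give $(m-1)\gamma\ge1$, so $\vartheta=0$. In the remaining case $\alpha\le\gamma$, $0<\vartheta\le1-(m-1)\alpha$ and $\kappa=n-m\alpha-\vartheta$. The field from (a) then has the required property.
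\end{proof}

\begin{remark}
Condition \eqref{cond} cannot be dropped from Theorem~\ref{limit}(a). If $n=2$, $m\ge3$ and $(m-1)\alpha<1$, the field above satisfies $T^{-2}\E D_T^2\to\infty$ for small $\eps$. So the number $1$ in \eqref{cond} cannot in general be lowered.
\end{remark}

\section{Conclusion}\label{s6}
For weights with oscillation of surface order, the equivalence \eqref{old} holds with a power rate in every dimension $n\ge2$, under the original assumption on the field. For convergent weights and under \eqref{cond}, the error is the sum of a Gaussian part on the scale $T^{n/2}$ and a low-frequency part. The latter is negligible when $m\alpha>n-2$. Otherwise it is of Hermite type on the scale $d_T/T$ and is asymptotically independent of the Gaussian part. The results allow non-rectangular windows and weights that depend on $T$.

The following questions are not settled here:
\begin{itemize}
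\item the optimal exponent under Assumption~\ref{a1} alone for all $\alpha>(n-1)/2$ when $m=1$ or $n=m=2$;
\item the limit distribution of the error for fields such as those in Theorem~\ref{sharp}(a), whose spectrum is singular on a sphere through the dual lattice;
\item the exact order of the error when $m\alpha<n-2$ and $\nu=0$.
\end{itemize}

\end{document}
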